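\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bnu}{{\bm{\nu}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Fermionic partial tomography in trace distance:\\
Quadratically many shadows at any fixed order and filling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how many classical shadows are needed to learn the $k$-body
reduced density matrix ($k$-RDM) of an $n$-mode fermionic state in trace
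distance, for fixed $k$ and filling bounded away from $0$ and $1$.
Elementwise guarantees call for order $n^{2k}$ samples at constant error. We
prove that $\O(n^2/\varepsilon^4)$ measurements in random Gaussian Clifford
bases suffice for error $\varepsilon\gtrsim n^{-1/2}$, and that
$\O(n^2/\varepsilon^6)$ suffice for every $\varepsilon$. The order $k$ enters
only the prefactor. We find the optimal error at every sample size, up to
constants, among all nonadaptive single-copy protocols, and show that order
$n^2$ samples are necessary even with adaptivity. Our optimal estimator is not
known to be efficient, but at constant error a spectral estimator runs in
polynomial time with $\O(n^2\log n)$ samples. The proofs rest on two structure
theorems for arbitrary fermionic states. One is a de Finetti theorem: in the
same regime, every $k$-RDM is within trace distance $\O(n^{-1/2})$ of that of a
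mixture of Slater determinants. This rate is tight for $k\geq2$.
\end{abstract}

\maketitle

\emph{Introduction.}---Quantum simulations of interacting fermions are usually
read out through their $k$-body reduced density matrices ($k$-RDMs). Zhao,
Rubin, and Miyake~\cite{zrm} used classical shadows~\cite{hkp} with random
fermionic Gaussian Clifford measurements to estimate every element of the
$k$-RDM on $n$ modes. For fixed $k$, their protocol reaches error
$\varepsilon$ with $\O(n^k\log n/\varepsilon^2)$ copies. The factor $n^k$ is
necessary for this task under single-copy measurements~\cite{bmbo,kgkb}.

Later improvements fall into two groups. The first exploits particle-number
symmetry to replace $n$ by the particle number $\eta$~\cite{low,koizumi}, which
leaves the exponent unchanged when $\eta$ is proportional to $n$. The second
measures several copies jointly and reaches a polylogarithmic dependence on
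$n$~\cite{kgkb,jhl,onemany}.

These RDM guarantees concern one matrix element at a time. The normalized
$k$-RDM is also a quantum state, that of $k$ of the particles, and the standard
figure of merit in state tomography is the trace distance. It controls the
error of every bounded $k$-particle observable at once. Converted to constant
trace distance, the results above give order $n^{2k}$ copies with single-copy
measurements and $n^k$ with joint measurements, up to logarithms. Imposing
$N$-representability constraints reduces the error in
practice~\cite{rbm,avdic,wang}, but to our knowledge it has not been shown to
lower these exponents for general states. Sharp trace-distance results for
fermions, such as Refs.~\cite{chen,rubin}, assume a Gaussian state.

In this Letter, we show that the exponent of $n$ does not depend on $k$. With
the measurements of Ref.~\cite{zrm} and different postprocessing, $\O(n^2)$
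copies give the $k$-RDM to any constant trace distance, for any fixed $k$ and
filling. The 1-RDM alone already needs this many. The reason is that the set of
physical $k$-RDMs is much smaller than its dimension suggests. We describe this
set accurately enough to obtain the optimal nonadaptive error at every sample
size.

\emph{Fermionic RDMs.}---For increasing $k$-tuples $\bm p,\bm q$ of modes, let
\begin{equation}
{}^kD^{\bm p}_{\bm q}\coloneqq
\tr(a_{p_1}^\dagger\cdots a_{p_k}^\dagger a_{q_k}\cdots a_{q_1}\rho).
\end{equation}
If $\rho$ has $\eta$ particles, then
$\rho^{(k)}\coloneqq{}^kD/\binom{\eta}{k}$ is a density matrix. We measure
errors in it by the trace norm $\|\cdot\|_1$. By \emph{finite filling} we mean
that $\alpha n\leq\eta\leq(1-\alpha)n$ for a fixed $\alpha>0$, and that $n$ is
sufficiently large. Asymptotic notation hides constants that depend on $k$ and
$\alpha$.

The Majorana operators are $\gamma_{2p}=a_p+a_p^\dagger$ and
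$\gamma_{2p+1}=-i(a_p-a_p^\dagger)$. For a set
$\bmu=\{\mu_1<\dots<\mu_{2k}\}$, put
$\Gamma_\bmu=(-i)^k\gamma_{\mu_1}\cdots\gamma_{\mu_{2k}}$. Let $\Lambda^{2k}$
be the $2k$th exterior power of $\R^{2n}$, with orthonormal basis $\{e_\bmu\}$
and Euclidean norm $\|\cdot\|$. We write
\begin{equation}
\Gamma(h)\coloneqq\sum_\bmu h_\bmu\Gamma_\bmu,\qquad
T_k(\rho)\coloneqq\sum_{|\bmu|=2k}\tr(\Gamma_\bmu\rho)\,e_\bmu .
\end{equation}
The covariance of $\rho$ is $T_1(\rho)$. By Wick's theorem, the Gaussian state
with covariance $A$ has $T_k=A^{\wedge k}/k!$.

Every state has $\|T_k\|=\O(n^{k/2})$, and pure Gaussian states attain this
order. A natural relative error is therefore
\begin{equation}
d_k(\rho,\sigma)\coloneqq\max_{1\leq j\leq k}n^{-j/2}\|T_j(\rho)-T_j(\sigma)\|.
\end{equation}
In Sec.~\ref{sec:notation} of the Supplemental Material (SM) we check that
\begin{equation}\label{eq:convert}
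\frac{\|{}^kD(\rho)-{}^kD(\sigma)\|_1}{\binom{\eta}{k}}
\leq C_k\Big(\frac n\eta\Big)^{k}d_k(\rho,\sigma).
\end{equation}
Throughout, $C_k$ denotes a constant that depends only on $k$.

\emph{Fermionic shadows and linear inversion.}---One round of the protocol of
Ref.~\cite{zrm} draws a uniformly random perfect matching of the Majorana
operators and measures its $n$ pairs. We call the outcome a \emph{fermionic
shadow}. It specifies a pure Gaussian state with some covariance $\hat A$, and
\begin{equation}\label{eq:snapshot}
\hat T_k\coloneqq\lambda_{n,k}^{-1}\frac{\hat A^{\wedge k}}{k!},\qquad
\lambda_{n,k}\coloneqq\binom nk\Big/\binom{2n}{2k},
\end{equation}
is an unbiased estimator of $T_k(\rho)$. Each of its $\O(n^{2k})$ entries has
variance at most $\lambda_{n,k}^{-1}=\Theta(n^k)$. The mean of $M$ shadows thus
satisfies
\begin{equation}\label{eq:linear}
\E d_k=\O(n^k/\sqrt M).
\end{equation}
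This estimator treats the entries as unrelated numbers. To improve on it, we
need to know which tensors can come from a state.

\emph{The structure of fermionic RDMs.}---Our first result says that, to
leading order, all few-body correlations are those of a mixture of
free-fermion states.

\begin{theorem}\label{thm:definetti}
(a) For every $n$-mode state $\rho$ there is a mixture $\sigma$ of Gaussian
states with $T_1(\sigma)=T_1(\rho)$ and
\begin{equation}
\|T_k(\rho)-T_k(\sigma)\|\leq C_k\,n^{(k-1)/2}\quad\text{for all }k.
\end{equation}
(b) If $\rho$ has $\eta\geq k$ particles, there is a mixture $\sigma$ of
$\eta$-particle Slater determinants with
\begin{equation}
\|\rho^{(k)}-\sigma^{(k)}\|_1\leq C_k\,(n/\eta)^k\,n^{-1/2}.
\end{equation}
(c) For $k\geq2$ at finite filling, the rate $n^{-1/2}$ in (b) cannot be
improved.
\end{theorem}

The proof is in the SM, Secs.~\ref{sec:definetti} and~\ref{sec:sharp}. In dual
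form, part (a) says that the best Gaussian state misses the ground energy of
any Hamiltonian $\sum_k\Gamma(h_k)$, $h_k\in\Lambda^{2k}$, by at most
$\sum_{k\geq2}C_kn^{(k-1)/2}\|h_k\|$.

Trace-norm de Finetti theorems for exchangeable states~\cite{ckmr,jwx} need
more particles than single-particle states, which the exclusion principle
forbids. The fermionic theorem of Ref.~\cite{kze} assumes symmetry under mode
permutations. The correlation estimates of Bach~\cite{bach} and
Christiansen~\cite{christiansen} give a small error when the 1-RDM is nearly a
projector. Theorem~\ref{thm:definetti} needs none of these assumptions.

The second result describes what lies below the scale $n^{-1/2}$. Let
$\mathcal A_k$ be the set of all products
\begin{equation}\label{eq:atoms}
u_1\wedge\dots\wedge u_\ell,\qquad u_i\in\Lambda^{2r_i},\quad\|u_i\|\leq\sqrt n,
\end{equation}
where $r_1,\dots,r_\ell\geq1$ sum to $k$. We call $u_i$ a block of order $r_i$.

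\begin{theorem}\label{thm:blocks}
Every $n$-mode state satisfies $T_k(\rho)\in C_k\conv\mathcal A_k$.
Equivalently, for all $h\in\Lambda^{2k}$,
\begin{equation}\label{eq:blocks}
\|\Gamma(h)\|_\infty\leq C_k\max_{a\in\mathcal A_k}\ip ha .
\end{equation}
\end{theorem}

We prove this in Sec.~\ref{sec:blocks} of the SM. It is a fermionic counterpart
of Lata{\l}a's moment bound for Gaussian chaos~\cite{latala}, and it resembles
the cumulant expansion used to reconstruct RDMs~\cite{mazziotti}. Each block
has norm at most $\sqrt n$, whatever its order. A product that contains a block
of order greater than $r$ has at most $k-r$ blocks, so its relative size is
$\O(n^{-r/2})$. All other products are described by $\O(n^{2r})$ parameters.

\emph{Optimal tomography in trace distance.}---Balancing these two facts leads
to the function
\begin{equation}\label{eq:stairs}
\varepsilon_k(n,M)\coloneqq
\begin{cases}
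1,&M\leq n^2,\\
(n^{r+1}/M)^{1/4},&n^{3r-1}\leq M\leq n^{3r+1},\\
n^{-r/2},&n^{3r+1}\leq M\leq n^{3r+2},\\
n^k/\sqrt M,&M\geq n^{3k-1},
\end{cases}
\end{equation}
where $r=1,\dots,k-1$. A single-copy protocol applies an arbitrary POVM to each
copy. It is nonadaptive if the POVMs are chosen, possibly at random, before any
outcome is seen. Classical shadows with any fixed ensemble are of this kind.

\begin{theorem}\label{thm:main}
Fix $k$, and consider $\eta$-particle states at finite filling.

(a) From $M$ fermionic shadows of any such state, one can form an estimate of
$\rho^{(k)}$ with expected trace-norm error $\O[\varepsilon_k(n,M)]$.

(b) Every nonadaptive single-copy protocol on $M$ copies has expected error
$\Omega[\varepsilon_k(n,M)]$ on some such state.

(c) Every adaptive single-copy protocol on $M$ copies has expected error
$\Omega(\min\{1,n/\sqrt M\})$ on some such state.
\end{theorem}

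The proof occupies Secs.~\ref{sec:upper} and~\ref{sec:lower} of the SM. The
optimal error alternates between slopes and plateaus, and $k$ only decides
where this staircase ends. For $k\geq2$, the first slope gives the nonadaptive
sample complexity
\begin{equation}
M=\Theta(n^2/\varepsilon^4),\qquad n^{-1/2}\ll\varepsilon\ll1 .
\end{equation}
Since $\varepsilon_k(n,M)\leq(n^2/M)^{1/6}$ everywhere,
$\O(n^2/\varepsilon^6)$ shadows suffice at every accuracy $\varepsilon\leq1$.
The two sides agree at the end of each plateau.

For the 4-RDM at constant error, the guarantee improves from $n^8$ to $n^2$.
With so few shadows and $k\geq3$, all but a vanishing fraction of the
degree-$2k$ Majorana operators are never measured. There is no conflict with
the elementwise lower bounds, because a small trace distance allows a few
matrix elements to be wrong.

\emph{A polynomial-time estimator.}---The estimator behind
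Theorem~\ref{thm:main} searches over all states. On the first slope,
Theorem~\ref{thm:definetti} permits a simple alternative, analogous to spectral
projection for classical mixtures~\cite{vw}:
\begin{enumerate}
\item Average $\hat T_2$ over half of the shadows, and regard the result as a
symmetric matrix indexed by Majorana pairs.
\item Let $W\subseteq\Lambda^2$ be the span of its eigenvectors with eigenvalue
above a threshold of order $\varepsilon^2n$.
\item For each $j\leq k$, average $\hat T_j$ over the other half and project it
onto the span of $\{w_1\wedge\dots\wedge w_j: w_i\in W\}$.
\end{enumerate}

\begin{theorem}\label{thm:efficient}
Fix $k$ and assume finite filling. There is a constant $C$ such that, for
$Cn^{-1/2}\leq\varepsilon\leq1$, this procedure estimates $\rho^{(k)}$ to
trace-norm error $\varepsilon$ with probability at least $0.9$, using
\begin{equation}
M=\O\big(n^2\log n/\varepsilon^4+\varepsilon^{-2k-2}\big)
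\end{equation}
fermionic shadows and $n^{\O(k)}$ arithmetic operations.
\end{theorem}

The proof is in Sec.~\ref{sec:spectral} of the SM. It shows that the quartic
moments single out $\O(\varepsilon^{-2})$ one-body operators, and that each
higher RDM is, up to error $\varepsilon$, built from their products.

\emph{Conclusions.}---At fixed order and finite filling, learning a fermionic
$k$-RDM to constant trace distance takes $\Theta(n^2)$ single-copy
measurements. The ensemble of Ref.~\cite{zrm} is optimal among nonadaptive
single-copy protocols at every accuracy, up to constants. The gain comes from
postprocessing, so it applies to data already taken with that ensemble.

Constant trace distance resolves a $k$-body observable only on the scale
$\binom\eta k$. Finer quantities, such as an extensive correlation energy, need
an accuracy that shrinks with $n$, and the gain over linear inversion
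disappears below $\varepsilon\sim n^{-(k-1)/2}$. We have not optimized the
dependence on $k$ or on the filling. It remains open whether the lower steps of
Eq.~\eqref{eq:stairs} can be reached in polynomial time, and whether adaptivity
improves the dependence on $\varepsilon$.

\onecolumngrid\newpage
\appendix

\begin{center}{\large\bf Supplemental Material}\end{center}

\section{\label{sec:notation}Additional notation}

The symbols $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ denote the
trace, Frobenius, and operator norms. Constants may change from line to line.
Put $\Lambda=\bigoplus_{j\geq0}\Lambda^{2j}$, $\Gamma_\varnothing=\openone$,
and $T(\rho)=\sum_jT_j(\rho)$, so that $\tr[\Gamma(h)\rho]=\ip h{T(\rho)}$. We
extend $\Gamma$ linearly to complex coefficients where needed. Two even
monomials anticommute exactly when their index sets have odd intersection, and
$\Gamma_\bmu\Gamma_\bnu=\Gamma(e_\bmu\wedge e_\bnu)$ when the sets are
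disjoint. Changing the sign of any one Majorana operator is a unitary
conjugation.

By Cauchy--Schwarz, the wedge product
$\Lambda^{2i}\otimes\Lambda^{2j}\to\Lambda^{2i+2j}$ has norm at most
$\binom{2i+2j}{2i}^{1/2}$, independently of $n$. We use this without comment.
Let $\iota_u$ be the adjoint of $v\mapsto u\wedge v$, and write
$\iota_S=\iota_{e_S}$. For $u\in\Lambda$ these contractions commute, and
$\sum_{|S|=2s}\|\iota_Sh\|^2=\binom{2j}{2s}\|h\|^2$ for $h\in\Lambda^{2j}$.

We identify $u\in\Lambda^2$ with an antisymmetric matrix, so that
$\|u\|_F^2=2\|u\|^2$. In its normal modes, $\Gamma(u)=\sum_pb_pZ_p$, where the
$Z_p$ are the mode parities and $\pm ib_p$ are the eigenvalues of $u$. Hence
$\|\Gamma(u)\|_\infty=\frac12\|u\|_1$, and
\begin{equation}\label{eq:commutator}
\|[\Gamma(u),\Gamma(v)]\|_\infty=\|[u,v]\|_1\leq4\|u\|\|v\| .
\end{equation}
Any covariance $A$ satisfies $\|A\|_\infty\leq1$ and $\|A\|^2\leq n$. The
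Gaussian state with covariance $A$ is diagonal in the normal modes of $A$, so
it commutes with $\Gamma(A)$. Direct expansion gives
\begin{equation}\label{eq:quadratic}
\Gamma(u)^2=\Gamma(u\wedge u)+\|u\|^2,\qquad
\ip{\tfrac12A\wedge A}{u\wedge u}=\ip Au^2-\tfrac12\tr(AuAu).
\end{equation}
For $x\in\Lambda^4$, let $G[x]$ be the symmetric operator on $\Lambda^2$ with
$\ip u{G[x]v}=\ip x{u\wedge v}$. Write $A\otimes A$ for the rank-one operator
$u\mapsto\ip AuA$. Then Eq.~\eqref{eq:quadratic} shows that every covariance
obeys
\begin{equation}\label{eq:rankone}
\|G[\tfrac12A\wedge A]-A\otimes A\|_\infty\leq1 .
\end{equation}

The order of the following bound is known~\cite{ackk,mco}. We need a form that
is uniform in the degree.

\begin{lemma}\label{lem:norm}
For $j\geq1$, every state satisfies $\|T_j(\rho)\|^2\leq(en/j)^j$.
Equivalently, $\|\Gamma(h)\|_\infty^2\leq(en/j)^j\|h\|^2$ for
$h\in\Lambda^{2j}$.
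\end{lemma}

\begin{proof}
The $2n$ operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian
involutions. For real $t$, the product
$\prod_a(\openone+it\gamma_a\otimes\gamma_a)$ therefore has norm $(1+t^2)^n$.
The real part of its expectation in $\rho\otimes\rho$ is
$\sum_jt^{2j}\|T_j(\rho)\|^2$. Take $t^2=j/n$.
\end{proof}

\begin{lemma}\label{lem:convert}
Let $V$ be a Hermitian matrix indexed by $k$-subsets of modes, and expand
\begin{equation}
\hat V\coloneqq\sum_{\bm p,\bm q}V_{\bm p\bm q}\,
a_{p_1}^\dagger\cdots a_{p_k}^\dagger a_{q_k}\cdots a_{q_1}
=\sum_{j=0}^k\Gamma(h_j),\qquad h_j\in\Lambda^{2j}.
\end{equation}
Then $\|h_j\|\leq C_kn^{k-j/2}\|V\|_\infty$. Consequently,
Eq.~\eqref{eq:convert} holds for all Hermitian $\rho,\sigma$ of unit trace.
\end{lemma}

\begin{proof}
The operator labeled by $(\bm p,\bm q)$ is a combination of at most $4^k$
monomials, with coefficients of modulus at most $1$. If a given monomial of
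degree $2j$ occurs in it, that monomial determines $\bm p\triangle\bm q$ and
all but $k-j$ elements of $\bm p\cap\bm q$. It thus occurs for at most
$C_kn^{k-j}$ pairs. Cauchy--Schwarz gives
$\|h_j\|^2\leq C_kn^{k-j}\|V\|_F^2\leq C_kn^{2k-j}\|V\|_\infty^2$.
Equation~\eqref{eq:convert} follows by duality and
$\binom\eta k\geq(\eta/k)^k$.
\end{proof}

For $X=\Gamma(x)$ with real $x\in\Lambda$, and any set $S$ of Majorana indices,
define
\begin{equation}
X_S\coloneqq\sum_{\bmu\supseteq S}x_\bmu\Gamma_\bmu,\qquad
Q_s(X)\coloneqq\sum_{|S|=s}X_S^2\geq0 .
\end{equation}
In particular $Q_0(X)=X^2$. The cancellation in part (iii) below is the one
that Hastings and O'Donnell~\cite{ho} and Christiansen~\cite{christiansen} use
for two-body operators.

\begin{lemma}\label{lem:overlap}
(i) For any real function $f$ on the nonnegative integers,
\begin{equation}
\sum_{\bmu,\bnu}f(|\bmu\cap\bnu|)\,x_\bmu x_\bnu\Gamma_\bmu\Gamma_\bnu
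=\sum_{s\geq0}\tilde f(s)Q_s(X),\qquad
\tilde f(s)\coloneqq\sum_{i=0}^s(-1)^{s-i}\binom sif(i).
\end{equation}
(ii) If $|S|$ is even, then $X_S^2=\Gamma(\iota_Sx)^2$.
(iii) If $s$ is odd, then
$Q_s(X)\leq\sum_{t>s,\ t\text{ even}}\binom tsQ_t(X)$.
\end{lemma}

\begin{proof}
The pair $(\bmu,\bnu)$ occurs $\binom{|\bmu\cap\bnu|}s$ times in $Q_s$, so (i)
is Newton's formula $f(i)=\sum_s\tilde f(s)\binom is$. Part (ii) follows from
$X_S=\Gamma_S\Gamma(\iota_Sx)$, in which the two factors commute. For odd
$|S|$, inclusion--exclusion gives
\begin{equation}
\sum_{R\supseteq S}(-1)^{|R\setminus S|}X_R^2
=\sum_{\bmu\cap\bnu=S}x_\bmu x_\bnu\Gamma_\bmu\Gamma_\bnu=0,
\end{equation}
because each pair on the right anticommutes. Thus
$X_S^2\leq\sum_{R\supset S,\ |R|\text{ even}}X_R^2$. Summing over $S$ proves
(iii).
\end{proof}

\section{\label{sec:definetti}The fermionic de Finetti theorem}

In Sec.~\ref{sec:wick} we show that a state with small one-body fluctuations
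obeys Wick's theorem approximately. In Sec.~\ref{sec:tilt} we turn any
eigenvector into such a state by a Gaussian similarity transformation.
Section~\ref{sec:duality} then proves Theorem~\ref{thm:definetti}(a,b) by
duality.

\subsection{\label{sec:wick}An approximate Wick theorem}

\begin{lemma}\label{lem:wick}
Let $\phi$ be a unit vector with covariance $A$. Suppose that
$\V_\phi\Gamma(u)\leq K\|u\|^2$ for all $u\in\Lambda^2$. Then
$\|T_k(\phi)-A^{\wedge k}/k!\|\leq C_{k,K}\,n^{(k-1)/2}$ for all $k\geq1$.
\end{lemma}

\begin{proof}
Define the normal-ordered operator $N(h)=\Gamma(e^{-\iota_A}h)$. Let $b_j$ be
the maximum of $\|N(h)\phi\|$ over unit $h\in\Lambda^{2j}$. Then $b_0=1$ and
$b_1\leq\sqrt K$.

Take $j\geq2$, a unit $h\in\Lambda^{2j}$, and $X=N(h)$. The sum
$\sum_aX_{\{a\}}$ multiplies each monomial of $X$ by its degree. Since
$\iota_A^lh$ has degree $2j-2l$,
\begin{equation}
\sum_aX_{\{a\}}=2j\,N(h)+2N(\iota_Ah).
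\end{equation}
There are $2n$ terms on the left, and $\|\iota_Ah\|\leq C_j\sqrt n$. Therefore
\begin{equation}
2j\|N(h)\phi\|\leq\sqrt{2n}\,\langle\phi|Q_1(X)|\phi\rangle^{1/2}
+C_j\sqrt n\,b_{j-1}.
\end{equation}
For even $|S|$, Lemma~\ref{lem:overlap}(ii) gives $X_S^2=N(\iota_Sh)^2$. Part
(iii) then gives
$\langle\phi|Q_1(X)|\phi\rangle\leq C_j\max_{i<j}b_i^2$. Hence
$b_j\leq C_j\sqrt n\max_{i<j}b_i$, and by induction
$b_j\leq C_{j,K}n^{(j-1)/2}$ for $j\geq1$.

Now let $y=e^{-A}\wedge T(\phi)$, with the exponential taken in the exterior
algebra. Because $\ip hy=\langle\phi|N(h)|\phi\rangle$, its components satisfy
$y_0=1$, $y_1=0$, and $\|y_j\|\leq b_j$. From $T(\phi)=e^A\wedge y$ we obtain
\begin{equation}
T_k(\phi)-\frac{A^{\wedge k}}{k!}
=\sum_{j=2}^k\frac{A^{\wedge(k-j)}}{(k-j)!}\wedge y_j .
\end{equation}
Each term has norm at most $C_{k,K}\,n^{(k-j)/2}n^{(j-1)/2}$.
\end{proof}

\subsection{\label{sec:tilt}Suppressing one-body fluctuations}

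Reading an eigenvalue off a reference state of maximal overlap goes back to
Brueckner theory~\cite{nesbet}. Jeronimo, Wu, and Xu~\cite{jwx} obtained de
Finetti bounds from the optimality conditions at such a maximizer. Here we
maximize a regularized norm over Gaussian similarity transformations instead.

Let $\mathcal E$ be the compact convex set of all $x\in\Lambda$ with
\begin{equation}\label{eq:errorset}
x_0=x_1=0,\qquad\|x_j\|\leq C_jn^{(j-1)/2}\ \ (j\geq2),\qquad
\|G[x_2]\|_\infty\leq C_2,
\end{equation}
for sufficiently large constants $C_j$.

\begin{lemma}\label{lem:tilt}
For every unit vector $\psi$ there are a Gaussian state $\sigma$ and an
$x\in\mathcal E$ with the following property. If $h\in\Lambda$ and
$\Gamma(h)\psi=\lambda\psi$, then $\lambda=\ip h{T(\sigma)+x}$.
\end{lemma}

\begin{proof}
Let $B\in\Lambda^2$ maximize
\begin{equation}
F(B)=\log\|e^{\Gamma(B)}\psi\|-\tfrac12\|B\|^2 .
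\end{equation}
A maximizer exists because the first term is at most $\sqrt n\|B\|$. Let $\phi$
be the unit vector along $e^{\Gamma(B)}\psi$, and let $A$ be its covariance.

The map $\K=[\Gamma(B),\,\cdot\,]$ preserves Majorana degree, so we also let it
act on complex coefficient vectors. It is self-adjoint for the
Hilbert--Schmidt inner product, which is proportional to the inner product of
coefficients. It is a derivation with norm $2\|B\|_\infty$ in degree one, so its
norm in degree $2j$ is at most $4j\|B\|_\infty$. The operator
$\Sh=\sinh(\K)/\K$ is even in $\K$. It therefore acts on the real space
$\Lambda^2$, where it is symmetric and satisfies $\Sh\geq1$ and $\Sh B=B$.

Fix $v\in\Lambda^2$ and put $V_s=e^{-s\K}\Gamma(v)$. The Dyson expansion reads
\begin{equation}
e^{2\Gamma(B+tv)}=e^{\Gamma(B)}\Big[\openone+t\int_{-1}^1V_s\,ds
+t^2\iint_{-1<s'<s<1}V_sV_{s'}\,ds'ds+\O(t^3)\Big]e^{\Gamma(B)} .
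\end{equation}
The single integral equals $2\Gamma(\Sh v)$. The double integral equals half
the square of the single one, plus half the double integral of $[V_s,V_{s'}]$.
Hence
\begin{equation}
F(B+tv)-F(B)=t\ip{\Sh A-B}v
+t^2\Big[\V_\phi\Gamma(\Sh v)-\frac{\|v\|^2}2
+\frac14\iint_{s'<s}\langle\phi|[V_s,V_{s'}]|\phi\rangle\Big]+\O(t^3).
\end{equation}
The linear term vanishes for all $v$, so $A=\Sh^{-1}B=B$. In particular
$\|B\|_\infty\leq1$, and the coefficients of $V_s$ have norm at most
$e^4\|v\|$. Apply Eq.~\eqref{eq:commutator} to their real and imaginary parts.
This bounds the commutator term by $C\|v\|^2$ with an absolute constant $C$.
The quadratic term is nonpositive and $\Sh\geq1$, so
\begin{equation}\label{eq:smallvar}
\V_\phi\Gamma(u)\leq C\|u\|^2\qquad\text{for all }u\in\Lambda^2 .
\end{equation}

Let $\sigma$ be the Gaussian state with covariance $A$, and define $x$ by
\begin{equation}
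\ip hx=\operatorname{Re}\tr\big[(|\phi\rangle\langle\phi|-\sigma)\,
e^{\Gamma(B)}\Gamma(h)e^{-\Gamma(B)}\big].
\end{equation}
If $\Gamma(h)\psi=\lambda\psi$, then $\phi$ is an eigenvector of the conjugated
operator with the same eigenvalue. Since $A=B$, the state $\sigma$ commutes
with $\Gamma(B)$. Thus $\ip hx=\lambda-\ip h{T(\sigma)}$, as required.

It remains to check Eq.~\eqref{eq:errorset}. The conjugation $e^\K$ preserves
degree and has norm at most $e^{4j}$ in degree $2j$. So $x_0=x_1=0$, and
Lemma~\ref{lem:wick} bounds $\|x_j\|$. By Eqs.~\eqref{eq:quadratic},
\eqref{eq:rankone}, and~\eqref{eq:smallvar}, both $G[T_2(\phi)]$ and
$G[T_2(\sigma)]$ are within a constant of $A\otimes A$ in operator norm. By
Eq.~\eqref{eq:quadratic}, $e^\K\Gamma(u\wedge u)$ equals $\Gamma(u'\wedge u')$
up to a multiple of the identity, where $u'=e^\K u$ has norm at most
$e^4\|u\|$. Hence $|\ip{u\wedge u}{x_2}|\leq C\|u\|^2$.
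\end{proof}

\subsection{\label{sec:duality}Proof of Theorem~\ref{thm:definetti}(a,b)}

Let $\mathcal G$ be the set of all $T(\sigma)$ with $\sigma$ a mixture of
Gaussian states. Apply Lemma~\ref{lem:tilt} to a top eigenvector of
$\Gamma(h)$. This shows that
$\ip h{T(\rho)}\leq\max_{y\in\mathcal G+\mathcal E}\ip hy$ for every
$h\in\Lambda$ and every state $\rho$. The set $\mathcal G+\mathcal E$ is
compact and convex, so
\begin{equation}\label{eq:membership}
T(\rho)\in\mathcal G+\mathcal E .
\end{equation}
This proves part (a).

For part (b), by the minimax theorem it suffices to prove the following. For
each Hermitian $V$ with $\|V\|_\infty\leq1$, the largest eigenvalue $\lambda$
of $\hat V$ in the $\eta$-particle sector exceeds the expectation of $\hat V$
in some $\eta$-particle Slater determinant by at most $C_kn^{k-1/2}$.

Apply Lemma~\ref{lem:tilt} to a corresponding eigenvector. With
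Lemma~\ref{lem:convert}, we get a Gaussian state $\sigma$ such that
$|\lambda-\tr(\hat V\sigma)|\leq C_kn^{k-1/2}$. The same vector is an
eigenvector of the number operator, which has degree at most two. Hence the
1-RDM $g$ of $\sigma$ has trace exactly $\eta$.

Wick's theorem expands ${}^kD(\sigma)$ into at most $C_k$ terms. Those without
pair amplitudes $\xi_{pq}=\tr(a_qa_p\sigma)$ add up to the matrix
$g^{\wedge k}$ of $k\times k$ minors of $g$. Up to permutations of tensor
factors on either side, every other term is
$|\xi\rangle\langle\xi|^{\otimes l}\otimes g^{\otimes(k-2l)}$ with $l\geq1$.
Since $\|\xi\|^2\leq Cn$, we find
$\|{}^kD(\sigma)-g^{\wedge k}\|_1\leq C_kn^{k-1}$.

Occupy each eigenvector of $g$ independently, with probability equal to its
eigenvalue. This gives a random Slater determinant whose mean $k$-RDM is
$g^{\wedge k}$. Its particle number $\eta'$ has mean $\eta$ and variance at
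most $n$. Add or remove orbitals until exactly $\eta$ are occupied. The $k$-RDM
then changes in trace norm by
$|\binom{\eta'}k-\binom\eta k|\leq n^{k-1}|\eta'-\eta|$, whose mean is at most
$n^{k-1/2}$. Some determinant in the resulting mixture has the required
expectation. \qed

\section{\label{sec:blocks}The block expansion}

We first prove a dimension-free monogamy inequality by the maximal-overlap
argument~\cite{nesbet,jwx}. We then apply it to a random partition of the
Majorana operators into three classes.

\begin{lemma}\label{lem:monogamy}
For $c=1,2,3$, let $(X_{c,i})_i$ be a finite family of Hermitian matrices, and
suppose that members of different families commute. If
$\|\sum_iu_iX_{c,i}\|_\infty\leq w$ for all $c$ and all real unit vectors $u$,
then
\begin{equation}\label{eq:monogamy}
\sum_i\Big(\sum_{c\neq c'}X_{c,i}X_{c',i}-\sum_cX_{c,i}^2\Big)\leq6w^2 .
\end{equation}
\end{lemma}

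\begin{proof}
Multiplication is a $*$-homomorphism on the tensor product of the three unital
algebras that the families generate. We may therefore assume that the families
act on three separate tensor factors.

Let $\psi$ be an eigenvector of the left side of Eq.~\eqref{eq:monogamy} with
largest eigenvalue $\lambda$. Choose a product
$\phi=\phi_1\otimes\phi_2\otimes\phi_3$ of unit vectors that maximizes
$|\langle\phi|\psi\rangle|$, and rescale $\psi$ so that
$\langle\phi|\psi\rangle=1$. For $v_c\perp\phi_c$ and complex $t$, maximality
gives
\begin{equation}
\Big|\Big\langle\bigotimes_c(\phi_c+\bar tv_c)\Big|\psi\Big\rangle\Big|^2
\eqqcolon|1+p_1t+p_2t^2+p_3t^3|^2\leq\prod_c(1+|t|^2\|v_c\|^2).
\end{equation}
Letting $t\to0$ in all directions shows that $p_1=0$ and
$2|p_2|\leq\sum_c\|v_c\|^2$. In particular, $\psi$ is orthogonal to every
vector obtained from $\phi$ by replacing one factor with a vector orthogonal to
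that factor.

Write $X_{c,i}\phi_c=m_{c,i}\phi_c+v_{c,i}$ with $v_{c,i}\perp\phi_c$. Then
\begin{equation}
\langle\phi|X_{c,i}^2|\psi\rangle=m_{c,i}^2+\|v_{c,i}\|^2,\qquad
\operatorname{Re}\sum_{c\neq c'}\langle\phi|X_{c,i}X_{c',i}|\psi\rangle
\leq\sum_{c\neq c'}m_{c,i}m_{c',i}+\sum_c\|v_{c,i}\|^2 .
\end{equation}
Pairing the eigenvalue equation with $\phi$ gives
$\lambda\leq\sum_{c\neq c'}\sum_im_{c,i}m_{c',i}$. Each vector $(m_{c,i})_i$
has norm at most $w$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:pinning}
Let $X_i=\Gamma(x_i)$ with $x_i\in\Lambda^{2j}$, $j\geq1$, and put
$w=\max_{\|u\|=1}\|\sum_iu_iX_i\|_\infty$. Then
\begin{equation}
\sum_iX_i^2\leq C_j\Big(w^2+\sum_{s=1}^j\sum_iQ_{2s}(X_i)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Give each Majorana index an independent uniform color in $\{1,2,3\}$. Let
$X_{c,i}$ consist of the monomials of $X_i$ whose indices all have color $c$.
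Operators of different colors commute. Also, $X_{c,i}$ is the average of $X_i$
over sign changes of the Majorana operators of the other colors. So
Lemma~\ref{lem:monogamy} applies with the same $w$.

Two index sets of size $2j$ that share $l$ elements both receive a given color
with probability $3^{l-4j}$. They receive two given distinct colors with
probability $3^{-4j}$ if $l=0$, and never otherwise. Averaging
Eq.~\eqref{eq:monogamy} over colorings gives
\begin{equation}
3^{1-4j}\sum_i\sum_{\bmu,\bnu}f(|\bmu\cap\bnu|)\,
x_{i,\bmu}x_{i,\bnu}\Gamma_\bmu\Gamma_\bnu\leq6w^2,\qquad
f(0)=1,\quad f(l)=-3^l\ \ (l\geq1).
\end{equation}
Apply Lemma~\ref{lem:overlap}(i), noting that $\tilde f(0)=1$. Move the terms
with $s\geq1$ to the right side, and bound the odd ones by
Lemma~\ref{lem:overlap}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $H=\Gamma(h)$. For $1\leq r\leq k$, let $w_r$ be the maximum of
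$\|\Gamma(\iota_uh)\|_\infty$ over unit $u\in\Lambda^{2r}$. For $r<k$, apply
Lemma~\ref{lem:pinning} to the family $\{\Gamma(\iota_Sh)\}_{|S|=2r}$. By
Lemma~\ref{lem:overlap}(ii), the sum of $Q_{2s}$ over this family is
$\binom{2r+2s}{2s}Q_{2r+2s}(H)$. Hence
\begin{equation}
\|Q_{2r}(H)\|_\infty\leq C_k\Big(w_r^2+\max_{r'>r}\|Q_{2r'}(H)\|_\infty\Big).
\end{equation}
Since $Q_{2k}(H)=\|h\|^2=w_k^2$, downward induction bounds every
$\|Q_{2r}(H)\|_\infty$ with $r\geq1$ by $C_k\max_{r'}w_{r'}^2$.

Next, $2kH=\sum_aH_{\{a\}}$ implies $(2k)^2H^2\leq2nQ_1(H)$. With
Lemma~\ref{lem:overlap}(iii), we conclude that
\begin{equation}
\|\Gamma(h)\|_\infty\leq C_k\max_{1\leq r\leq k}\;
\max_{u\in\Lambda^{2r},\ \|u\|\leq\sqrt n}\|\Gamma(\iota_uh)\|_\infty .
\end{equation}
The form $\iota_uh$ has lower degree than $h$, and
$\ip{\iota_uh}v=\ip h{u\wedge v}$. Iterating until a scalar remains gives
Eq.~\eqref{eq:blocks}. The set $\mathcal A_k$ is compact and symmetric, so the
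statement about $T_k(\rho)$ is equivalent to it by convex separation.
\end{proof}

\section{\label{sec:upper}Estimation with fermionic shadows}

\subsection{Variance bounds}

Exact second moments of fermionic shadows are given in
Refs.~\cite{wan,ogorman}, and bounds for observables of homogeneous degree in
Ref.~\cite{west}. For completeness, we derive the estimate that we need.

\begin{lemma}\label{lem:variance}
For every state and every $h\in\Lambda^{2k}$,
$\E\ip h{\hat T_k}^2\leq C_kn^k\|h\|^2$.
\end{lemma}

\begin{proof}
Call an index set covered if it is a union of pairs of the random matching. A
set of size $2j$ is covered with probability $\lambda_{n,j}=\Theta(n^{-j})$.
The probability that $\bmu$ and $\bnu$ are both covered depends only on
$l=|\bmu\cap\bnu|$, and we write it as $\lambda_{n,k}^2f(l)$. Set $f(l)=0$ if
no pair has overlap $l$. Then
\begin{equation}
\E\ip h{\hat T_k}^2=\sum_{\bmu,\bnu}f(|\bmu\cap\bnu|)\,h_\bmu h_\bnu
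\tr(\Gamma_\bmu\Gamma_\bnu\rho)
=\sum_{s=0}^{2k}\tilde f(s)\tr[Q_s(\Gamma(h))\rho].
\end{equation}
If both sets are covered, so is their union, which has size $4k-l$. Hence
$0\leq f(l)\leq C_kn^{l/2}$ and $|\tilde f(s)|\leq C_kn^{s/2}$.
Lemmas~\ref{lem:norm} and~\ref{lem:overlap}(ii,iii) give
$\|Q_s(\Gamma(h))\|_\infty\leq C_kn^{k-s/2}\|h\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We estimate $\ip a{T_j(\rho)}$ for all $a\in\mathcal A_j$ at once, by median of
means. Our use of this method follows Refs.~\cite{lm,depersin} and relies on
two standard facts.
\begin{enumerate}
\item A list of $J'\geq P$ real polynomials of degree at most $k$ in $P$
variables takes at most $(8ekJ'/P)^P$ sign patterns~\cite{gj}.
\item Suppose that a class of events cuts out at most $N$ subsets of any $J$
points. Given $J$ independent samples, the probability that some event has
empirical frequency more than $t$ away from its probability is at most
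$8Ne^{-Jt^2/32}$~\cite[Theorem 12.5]{dgl}.
\end{enumerate}

Fix $j\leq k$ and block orders $r_1,\dots,r_\ell$ with sum $j$ and maximum $s$.
Then $\ell\leq j-s+1$. The corresponding products $a$ in Eq.~\eqref{eq:atoms}
therefore satisfy
\begin{equ}\end{equ}
\begin{equation}\label{eq:atomnorm}
\|a\|^2\leq C_kn^{j-s+1},\qquad
\E\ip a{\hat T_j}^2\leq\tau^2\coloneqq C_kn^{2j-s+1}.
\end{equation}
They are polynomials of degree at most $k$ in at most $P=C_kn^{2s}$ real
parameters.

Take $J$ odd, with $J/P$ of the order of a sufficiently large constant
depending on $k$, and set $t_{j,s}=3\tau\sqrt{J/M}$. If $M\geq J$, form $J$
groups of $\lfloor M/J\rfloor$ shadows. Let $y(a)$ be the median of the group
means of $\ip a{\hat T_j}$. By Chebyshev's inequality, a group mean errs by
more than $t_{j,s}$ with probability at most $2/9$. For each group, this event
is decided by the signs of two polynomials in the parameters. The two facts
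show that, with probability at least
$1-8(16ekJ/P)^Pe^{-J/512}\geq1-e^{-n^2}$, fewer than half of the groups err for
every $a$ simultaneously. In that case
\begin{equation}\label{eq:constraints}
|y(a)-\ip a{T_j(\rho)}|\leq t_{j,s}\leq C_kn^j\sqrt{n^{s+1}/M}
\qquad\text{for all such }a.
\end{equation}
If $M<J$, set $y(a)=0$. Then Eq.~\eqref{eq:constraints} holds because
$\tau\leq t_{j,s}$.

Do this for all $j\leq k$ and all block orders, using the same data. Output any
state $\hat\rho$ with $|y(a)-\ip a{T_j(\hat\rho)}|\leq t_{j,s}$ throughout, or
an arbitrary state if none exists. Except with probability $C_ke^{-n^2}$, the
true state satisfies these constraints. Assume that it does, and put
$\Delta=T_j(\hat\rho)-T_j(\rho)$. Theorem~\ref{thm:blocks} places $\Delta$ in
$C_k\conv\mathcal A_j$. For any $r\geq1$, we use Eq.~\eqref{eq:constraints}
when $s\leq r$ and Eq.~\eqref{eq:atomnorm} when $s>r$, and get
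\begin{equation}
\|\Delta\|^2\leq C_k\max_{a\in\mathcal A_j}\ip\Delta a
\leq C_k\max\Big\{n^j\sqrt{n^{r+1}/M},\ \|\Delta\|\,n^{(j-r)/2}\Big\}.
\end{equation}
On the failure event, $d_k\leq C_k$ by Lemma~\ref{lem:norm}. Thus, for every
state $\rho$ and $1\leq r<k$,
\begin{equation}
\E d_k(\hat\rho,\rho)\leq C_k\big[(n^{r+1}/M)^{1/4}+n^{-r/2}\big].
\end{equation}
With Eq.~\eqref{eq:convert}, this gives the two middle cases of
Eq.~\eqref{eq:stairs}. The first case is trivial, and the last is
Eq.~\eqref{eq:linear}. \qed

\subsection{\label{sec:spectral}Proof of Theorem~\ref{thm:efficient}}

Let $\delta$ be a small constant multiple of $\varepsilon$, and put
$\tau=\delta^2n$. The threshold in step 2 is $2\tau$. Take the mixture $\sigma$
from Eq.~\eqref{eq:membership}, let $A$ be the covariance of its random
Gaussian component, and set $\Sigma=\E A\otimes A$. Then $\tr\Sigma\leq n$. By
Eqs.~\eqref{eq:rankone} and~\eqref{eq:errorset},
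$\|G[T_2(\rho)]-\Sigma\|_\infty$ is bounded by an absolute constant. This is at
most $\tau/2$ when the constant in the theorem is large enough.

Equations~\eqref{eq:snapshot} and~\eqref{eq:rankone} give
\begin{equation}
\|G[\hat T_2]\|_\infty\leq Cn^3,\qquad
G[\hat T_2]^2\leq Cn^4(n\,\hat A\otimes\hat A+1).
\end{equation}
Lemma~\ref{lem:variance} with $k=1$ gives $\E\hat A\otimes\hat A\leq C/n$, so
$\E G[\hat T_2]^2\leq Cn^4$. We now use the matrix Bernstein
inequality~\cite{tropp}. For independent centered symmetric $d\times d$
matrices with norm at most $R$ and second moment at most $v$, it says that the
mean of $M$ of them has norm at most $C(\sqrt{v\log d/M}+R\log d/M)$ with
probability at least $0.95$. So $Cn^2\log n/\delta^4$ shadows ensure, with this
probability, that the matrix $\bar G$ of step 1 satisfies
$\|\bar G-\Sigma\|_\infty\leq\tau$.

Assume this event. The quadratic form of $\Sigma$ is then at least $\tau$ on
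unit vectors in $W$, and at most $3\tau$ on unit vectors in $W^\perp$. In
particular, $\dim W\leq n/\tau=\delta^{-2}$. Let $P$ project onto $W$. We
telescope:
\begin{equation}
\E A^{\otimes j}-\E(PA)^{\otimes j}
=\sum_{l=1}^j\E\big[(PA)^{\otimes(l-1)}\otimes(A-PA)\otimes A^{\otimes(j-l)}\big].
\end{equation}
For any random vectors $z$ and $y$, Cauchy--Schwarz applied to each coordinate
of $y$ gives $\|\E z\otimes y\|^2\leq\|\E z\otimes z\|_\infty\E\|y\|^2$. Each
term above thus has squared norm at most $3\tau n^{j-1}=3\delta^2n^j$.

Apply the wedge map and Theorem~\ref{thm:definetti}(a). It follows that
$T_j(\rho)$ lies within $C_k\delta n^{j/2}$ of the subspace in step 3. That
subspace has dimension at most $\delta^{-2j}$ and is independent of the second
half of the data. By Lemma~\ref{lem:variance}, the projected sampling error has
mean square at most $C_kn^j\delta^{-2j}/M$. If $M\geq C_k\delta^{-2k-2}$,
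Markov's inequality gives $d_k\leq C_k\delta$ with probability at least $0.95$.
Equation~\eqref{eq:convert} converts this to trace-norm error $\varepsilon$.
All steps are linear algebra in dimension $n^{\O(k)}$, and $M=n^{\O(k)}$. \qed

\section{\label{sec:lower}Lower bounds}

In this section, $c$ and $C$ denote positive constants that may depend on $k$
and $\alpha$.

\subsection{\label{sec:reductions}Two reductions}

First we remove the constraint on particle number. Let
$n'=\min\{\eta,n-\eta\}\geq\alpha n$. Given any state on $n'$ modes, measure
its particle number $\eta'$, and put $\eta-\eta'$ particles in the other $n-n'$
modes. This fixed channel outputs an $\eta$-particle state and preserves all
RDM elements within the first $n'$ modes. Taking partial traces or submatrices
cannot increase the trace norm. It therefore suffices to consider arbitrary
states on $n'$ modes, and to bound from below the error in a submatrix of
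${}^qD/n'^q$ for some $q\leq k$. From now on we write $n$ for $n'$, which
changes $\varepsilon_k(n,M)$ by at most a constant factor.

Say that $\gamma_{2p}$ has type $x$ and $\gamma_{2p+1}$ has type $y$. Put
$m=\lfloor n/2k\rfloor$, and choose consecutive registers
$R_1<\dots<R_{2k}$ of $m$ type-$x$ indices each. Let $Y_q(\rho)$ be the
$m^q\times m^q$ matrix with entries
$\tr(\Gamma_{\{a_1,\dots,a_{2q}\}}\rho)$, $a_i\in R_i$, with row index
$(a_1,a_3,\dots)$ and column index $(a_2,a_4,\dots)$. If the expansion of
$\rho$ contains only type-$x$ operators, then $4^{-q}Y_q(\rho)$ is a submatrix
of ${}^qD$ up to an overall phase.

The second reduction is statistical. For matrices, $\ip\cdot\cdot$ is the
Frobenius inner product.

\begin{lemma}\label{lem:replica}
Let $V$ be a random real $d\times d$ matrix, let $Y$ be a real matrix
determined by $V$, and let $X$ be the data. Suppose that
\begin{equation}
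\E\|V\|_F^4\leq Cv^4,\qquad\E\|V\|_\infty\leq Cv/\sqrt d,\qquad
\E\|Y\|_F^4\leq b^4,\qquad\E\ip YV\geq c\,bv .
\end{equation}
If $\E\|\E[V|X]\|_F^2\leq c^2v^2/4$, then every estimator has
$\E\|\hat Y(X)-Y\|_1\geq c'b\sqrt d$, where $c'>0$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put
$\zeta=\ip{Y-Y'}V$. We have $\E\ip{Y'}V=\E\ip{Y'}{\E[V|X]}\leq cbv/2$, so
$\E\zeta\geq cbv/2$. Also $\E\zeta^2\leq4\sqrt C\,b^2v^2$. By Markov's
inequality and Cauchy--Schwarz, there is a constant $K$ such that the event
$\|V\|_\infty>Kv/\sqrt d$ contributes at most $cbv/4$ to $\E\zeta$. Hence
\begin{equation}
\frac{cbv}4\leq\frac{Kv}{\sqrt d}\E\|Y-Y'\|_1
\leq\frac{2Kv}{\sqrt d}\E\|\hat Y-Y\|_1 .
\end{equation}
\end{proof}

\subsection{States with a large block of given order}

We need states that carry a block of order $r$ and norm of order $\sqrt n$,
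while all their moments stay small. The construction is a circuit version of
the Hastings--O'Donnell trial state for the Sachdev--Ye--Kitaev
model~\cite{ho}.

\begin{lemma}\label{lem:hard}
Fix $1\leq r\leq k$. For every $m^r\times m^r$ sign matrix $Z$ there is a state
$\omega_Z$, expanded in even monomials on $R_1\cup\dots\cup R_{2r}$, with
$\|Y_r(\omega_Z)\|_F^2\leq m$. For uniformly random $Z$ and every $\bmu$ of
size $2j\geq2$, these states satisfy
\begin{equation}
\E\omega_Z=2^{-n}\openone,\qquad
\E\ip{Y_r(\omega_Z)}Z\geq c\,m^{r+1/2},\qquad
\E\tr(\Gamma_\bmu\omega_Z)^2\leq2n^{1-r}\frac{j!}{n^j}.
\end{equation}
\end{lemma}

\begin{proof}
Index the entries $z_g$ of $Z$ by sets $g=\{a_1,\dots,a_{2r}\}$ with
$a_i\in R_i$. Let $g'$ be $g$ with $a_1$ replaced by its type-$y$ partner
$a_1+1$. Put $\theta=\sin\vartheta=(\beta m^{1-2r})^{1/2}$, where $\beta>0$ is
a small constant. Start from
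\begin{equation}
2^{-n}\prod_{a\in R_1}(\openone+\Gamma_{\{a,a+1\}}).
\end{equation}
Apply the $m^{2r}$ gates $\exp(\pm iz_g\vartheta\Gamma_{g'}/2)$ in a fixed
order, with signs to be chosen below. Finally, average over sign changes of all
type-$y$ operators. Call the result $\omega_Z$.

The gate labeled $g$ fixes any monomial that commutes with $\Gamma_{g'}$. It
sends any other $\Gamma_\bnu$ to
$\cos\vartheta\,\Gamma_\bnu\pm z_g\theta\,\Gamma_{\bnu\triangle g'}$. No gate
changes the indices in $R_1$, so a final monomial determines the initial
monomial from which it came. Thus, for $\bmu$ of type $x$,
\begin{equation}\label{eq:paths}
\tr(\Gamma_\bmu\omega_Z)=\sum_{F:\ \triangle_{g\in F}\,g=\bmu}c_F\prod_{g\in F}z_g,
\qquad|c_F|\leq\theta^{|F|},
\end{equation}
where $F$ ranges over sets of gates and $c_F$ does not depend on $Z$. This
gives $\E\omega_Z=2^{-n}\openone$. For fixed $a_1$, the entries of
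$Y_r(\omega_Z)$ are among the coefficients of a unitary conjugate of
$\Gamma_{\{a_1,a_1+1\}}$. Their squares sum to at most $1$, so
$\|Y_r(\omega_Z)\|_F^2\leq m$.

In the term $F=\{g\}$, only gates whose labels meet $g$ can contribute a
cosine. There are at most $2rm^{2r-1}$ of them, so
$|c_{\{g\}}|\geq(1-r\beta)\theta\geq\theta/2$. Choose the sign in each gate so
that $c_{\{g\}}>0$. Then $\E\ip{Y_r(\omega_Z)}Z\geq m^{2r}\theta/2$, as
claimed.

The products of signs in Eq.~\eqref{eq:paths} are orthonormal, so the second
moment is at most $\sum_F\theta^{2|F|}$. A set $F$ of size $f$ in this sum
gives $f!$ distinct words of length $2rf$ over $n$ letters. In each word,
exactly the letters of $\bmu$ occur an odd number of times. The exponential
generating function of such words is $\sinh^{2j}t\,\cosh^{n-2j}t$, whose
coefficients are at most those of $t^{2j}e^{nt^2}$. So the sets of size $f$
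contribute nothing if $rf<j$, and otherwise at most
\begin{equation}
\frac{\theta^{2f}}{f!}\,\frac{(2rf)!}{(rf-j)!}\,n^{rf-j}
\leq\frac{j!}{n^j}\big[\theta^2\,8^rn^r(rf)^{r-1}\big]^f
\leq\frac{j!}{n^j}\big[C\beta(f/n)^{r-1}\big]^f .
\end{equation}
Here we used $(2rf)!/(rf-j)!=\binom{2rf}{rf}\binom{rf}j(rf)!\,j!$ and
$(rf)!/f!\leq(rf)^{(r-1)f}$. For small $\beta$, the sum over $1\leq f\leq n$ is
at most $n^{1-r}j!/n^j$.

For $f>n$, we count all sets of $f$ gates. They contribute at most
$(\beta m)^f/f!\leq(e\beta)^f$. For small $\beta$, these terms add up to at
most $n^{1-r}e^{-n}\leq n^{1-r}j!/n^j$.
\end{proof}

\subsection{Nonadaptive protocols: proof of Theorem~\ref{thm:main}(b)}

Let $Z_1,\dots,Z_L$ be independent uniform sign matrices. We use two families
of the form
\begin{equation}
\omega=\frac1L\sum_{l=1}^LP_l\,\omega_{Z_l}.
\end{equation}
In the \emph{plain} family, $L=1$, $P_1=\openone$, and $q=r\leq k$. In the
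\emph{labeled} family, $1\leq L\leq m$ and $q=r+1\leq k$, and
\begin{equation}
P_l=\prod_{i\in\mathbb Z_m}(\openone+\Gamma_{\{b_i,b'_{i+l}\}}),
\end{equation}
where $(b_i)$ and $(b'_i)$ list $R_{2r+1}$ and $R_{2r+2}$. The operator $P_l$
is positive and involves no index of $\omega_{Z_l}$, so each
$P_l\omega_{Z_l}$ is a state.

Let $\mathcal N$ be the channel that multiplies monomials of degree $2j$ by
$11^{-j}$. It is implemented by independent random sign changes of the Majorana
operators. Let $\Pi$ apply a uniformly random permutation of the modes,
together with independent uniform signs $a_p\mapsto\pm a_p$. For
$0<\kappa\leq1/2$, the unknown state is
\begin{equation}
\rho=(1-\kappa)2^{-n}\openone+\kappa\,\Pi\mathcal N(\omega).
\end{equation}
We reveal $\Pi$ to the estimator after the POVMs have been chosen. The data $X$
consist of the POVMs, their outcomes, and $\Pi$. An estimate of ${}^qD(\rho)$
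then gives an estimate of $\kappa\,44^{-q}Y_q(\omega)$ with no larger
trace-norm error.

\emph{Information in the data.} Put $\Delta=\omega-\E\omega$. Its $L$ summands
are independent and centered. The operator $P_l$ has at most $n^i/i!$ monomials
of degree $2i$, each with coefficient $\pm1$. By Lemma~\ref{lem:hard},
\begin{equation}
\E\|T_j(\Delta)\|^2\leq\frac{2n^{1-r}}L\sum_{i=1}^j
\frac{n^{j-i}}{(j-i)!}\binom n{2i}\frac{i!}{n^i}
\leq\frac{2n^{1-r}}L\,\frac{(2n)^j}{j!}.
\end{equation}

Fix one POVM. Write its effects as $2^np_o\tau_o$, where each $\tau_o$ is a
state and $\sum_op_o=1$; for continuous outcomes, replace sums by integrals.
Given $\Pi$, we compare the outcome distribution with its average over the sign
matrices. The averaged probability of $o$ is at least $p_o/2$. The difference
between the two is $\kappa p_o\sum_j11^{-j}\ip{T_j(\Pi\Delta)}{T_j(\tau_o)}$.

The random signs in $\Pi$ make distinct monomials uncorrelated. The permutation
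spreads each monomial uniformly over the $\binom n{2j}$ type-$x$ monomials of
its degree. By Lemma~\ref{lem:norm}, the mean $\chi^2$ divergence is therefore
at most
\begin{equation}
2\kappa^2\sum_{1\leq j\leq n/2}121^{-j}\,
\frac{\E\|T_j(\Delta)\|^2\,(en/j)^j}{\binom n{2j}}
\leq\frac{4\kappa^2n^{1-r}}L\sum_{j\geq1}\Big(\frac{8e^2}{121}\Big)^j
\leq\frac{4\kappa^2n^{1-r}}L ,
\end{equation}
where we used $j!\geq(j/e)^j$ and $\binom n{2j}\geq(n/2j)^{2j}$.

The outcomes are independent given the state and the POVMs, and relative
entropy is at most $\chi^2$ divergence. Hence the mutual information between
$X$ and the signs is at most $I\coloneqq4M\kappa^2n^{1-r}/L$. The signs are
independent, so the mutual informations of the individual signs with $X$ add up
to at most $I$. Pinsker's inequality now gives
\begin{equation}\label{eq:posterior}
\sum_l\E\|\E[Z_l|X]\|_F^2\leq2I=8M\kappa^2n^{1-r}/L .
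\end{equation}

\emph{Estimation error.} Let $U$ be the $m\times m$ cyclic shift in the labeled
family, and the scalar $1$ in the plain family. Its dimension is $w=m^{q-r}$.
We apply Lemma~\ref{lem:replica} to
\begin{equation}
Y=Y_q(\omega)=\frac1L\sum_lY_r(\omega_{Z_l})\otimes U^l,\qquad
V=\sum_lZ_l\otimes U^l,
\end{equation}
with $d=wm^r$, $v^2=wLm^{2r}$, and $b^2=wm/L$. The matrices $U^l$ have disjoint
supports. So $\|V\|_F=v$, and Lemma~\ref{lem:hard} gives $\|Y\|_F\leq b$ and
$\E\ip YV\geq c\,wm^{r+1/2}=c\,bv$.

Diagonalizing $U$ splits $V$ into $w$ blocks of size $m^r$. The real and
imaginary parts of each block have independent centered entries with
sub-Gaussian norm $\O(\sqrt L)$. Such a matrix has operator norm at most
$C\sqrt L(m^{r/2}+t)$ with probability at least
$1-2e^{-t^2}$~\cite[Theorem 4.4.5]{vershynin}. A union bound gives
$\E\|V\|_\infty\leq C\sqrt{Lm^r}=Cv/\sqrt d$.

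By Eq.~\eqref{eq:posterior}, the last hypothesis of Lemma~\ref{lem:replica}
holds for $\kappa=c\min\{1,L\sqrt{n^{3r-1}/M}\}$. The normalized error is thus
at least
\begin{equation}\label{eq:lower}
\frac{c\,\kappa\,b\sqrt d}{n^q}\geq
c\sqrt{\frac{n^{1-r}}L}\,\min\Big\{1,\ L\sqrt{\frac{n^{3r-1}}M}\Big\}.
\end{equation}
The four cases of Eq.~\eqref{eq:stairs} follow from these choices:
\begin{enumerate}
\item For $M\leq n^2$, use the plain family of order $1$.
\item For $n^{3r-1}\leq M\leq n^{3r+1}$, use the labeled family of order $r$
with $L=\min\{m,\lceil\sqrt{M/n^{3r-1}}\,\rceil\}$.
\item For $n^{3r+1}\leq M\leq n^{3r+2}$, use the plain family of order $r+1$.
\item For $M\geq n^{3k-1}$, use the plain family of order $k$. \qed
\end{enumerate}

\subsection{Adaptive protocols: proof of Theorem~\ref{thm:main}(c)}

We bound the single-copy Fisher information of a Gaussian family, as is done
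for full Gaussian tomography in Ref.~\cite{rubin}. Let $V$ be an $m\times m$
matrix of independent standard normal entries. For $0<\kappa\leq1$, put
\begin{equation}
\theta=\kappa/\sqrt m,\qquad
B=\theta\sum_{a\in R_1,\,a'\in R_2}V_{aa'}\,e_a\wedge e_{a'},\qquad
\rho_V\propto e^{\Gamma(B)}.
\end{equation}
The matrix $Y=Y_1(\rho_V)$ is obtained by applying $\tanh$ to the singular
values of $\theta V$. With probability at least $1/2$, we have
$\|V\|_\infty\leq3\sqrt m$ and $\|V\|_F\geq m/2$. Hence
$\E\ip YV\geq c\,\theta m^2$. The first four hypotheses of
Lemma~\ref{lem:replica} therefore hold with $d=v=m$ and $b=C\kappa\sqrt m$.

For an effect $E$, let $\tau$ be the state proportional to
$e^{\Gamma(B)/2}Ee^{\Gamma(B)/2}$, and again let $\K=[\Gamma(B),\,\cdot\,]$. By
Duhamel's formula, the derivative of $\log\tr(Ee^{\Gamma(B)})$ along
$u\in\Lambda^2$ is $\int_{-1/2}^{1/2}\tr[\tau\,e^{s\K}\Gamma(u)]\,ds$. Its
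modulus is at most $\sqrt n\,e^{2\|B\|_\infty}\|u\|$. The choice $E=\openone$
handles the normalization, so
\begin{equation}
\|\nabla_V\log\tr(E\rho_V)\|_F\leq C\kappa\,e^{2\|V\|_\infty/\sqrt m}.
\end{equation}
The exponential has bounded second moment, by the Gaussian tail of
$\|V\|_\infty$.

In an adaptive protocol, the score $\nabla_V\log p(X|V)$ is a sum of $M$ such
gradients. Given $V$, they are martingale differences, so the score has mean
squared norm at most $CM\kappa^2$. Gaussian integration by parts gives
$\E[V|X]=\E[\nabla_V\log p(X|V)\,|\,X]$, and thus
$\E\|\E[V|X]\|_F^2\leq CM\kappa^2$. Take $\kappa=c\min\{1,n/\sqrt M\}$.
Lemma~\ref{lem:replica} bounds the normalized error below by
$cb\sqrt d/n\geq c\kappa$. \qed

\subsection{\label{sec:sharp}Sharpness: proof of Theorem~\ref{thm:definetti}(c)}

Take $r=2$ in Lemma~\ref{lem:hard}. The quantity $\ip{Y_2(\omega_Z)}Z$ is at
most $m^{5/2}$ and has mean at least $c\,m^{5/2}$. It is therefore at least
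$c\,m^{5/2}/2$ with probability bounded away from zero. With probability
tending to one, all three ways of arranging the four-index tensor $Z$ as an
$m^2\times m^2$ matrix have operator norm at most $Cm$. Fix a $Z$ with both
properties, and extend $\omega_Z$ to an $\eta$-particle state $\rho$ as in
Sec.~\ref{sec:reductions}.

The relevant submatrix of ${}^2D(\rho)$ has inner product with $Z$ of modulus
at least $c\,n^{5/2}$. For a Slater determinant with 1-RDM $g$, the entries of
that submatrix are $g_{p_1q_1}g_{p_2q_2}-g_{p_1q_2}g_{p_2q_1}$. Their inner
product with $Z$ has modulus at most $Cm\|g\|_F^2\leq Cn^2$. For every mixture
$\sigma$ of Slater determinants and every $k\geq2$, we conclude that
\begin{equation}
\|\rho^{(k)}-\sigma^{(k)}\|_1\geq\|\rho^{(2)}-\sigma^{(2)}\|_1
\geq\frac{c\,n^{5/2}-Cn^2}{\|Z\|_\infty\binom\eta2}\geq c\,n^{-1/2}.
\end{equation}
\qed

\begin{thebibliography}{99}

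\bibitem{zrm} A.~Zhao, N.~C.~Rubin, and A.~Miyake, Fermionic partial tomography
via classical shadows, Phys. Rev. Lett. \textbf{127}, 110504 (2021).

\bibitem{hkp} H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many
properties of a quantum system from very few measurements, Nat. Phys.
\textbf{16}, 1050 (2020).

\bibitem{bmbo} X.~Bonet-Monroig, R.~Babbush, and T.~E.~O'Brien, Nearly optimal
measurement scheduling for partial tomography of quantum states,
arXiv:1908.05628.

\bibitem{kgkb} R.~King, D.~Gosset, R.~Kothari, and R.~Babbush, Triply efficient
shadow tomography, arXiv:2404.19211.

\bibitem{low} G.~H.~Low, Classical shadows of fermions with particle number
symmetry, arXiv:2208.08964.

\bibitem{koizumi} Y.~Koizumi, K.~Wada, T.~P.~Takama, and N.~Yoshioka, Provably
efficient learning of fermionic correlations under particle-number symmetry,
arXiv:2606.30601.

\bibitem{jhl} F.~G.~Jeronimo, Q.~Huang, and L.~Liu, Dimension-free
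polylogarithmic quantum shadow tomography, arXiv:2608.06345.

\bibitem{onemany} The one and the many: Polynomial-time shadow tomography,
arXiv:2612.32995.

\bibitem{rbm} N.~C.~Rubin, R.~Babbush, and J.~McClean, Application of fermionic
marginal constraints to hybrid quantum algorithms, New J. Phys. \textbf{20},
053020 (2018).

\bibitem{avdic} I.~Avdic and D.~A.~Mazziotti, Fewer measurements from shadow
tomography with $N$-representability conditions, Phys. Rev. Lett. \textbf{132},
220802 (2024).

\bibitem{wang} Y.~Wang \emph{et al.}, Optimally weighted constrained shadow
tomography for reduced density matrices, arXiv:2611.01079.

\bibitem{chen} S.~Chen \emph{et al.}, Optimal tomography of bosonic and
fermionic Gaussian states, arXiv:2607.11847.

\bibitem{rubin} R.~Rubin, Entangled measurements are necessary for optimal
tomography of mixed fermionic Gaussian states and of bosonic Gaussian states
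near the vacuum, arXiv:2609.23189; Sample complexity of learning fermionic and
bosonic Gaussian states with single-copy and entangled measurements,
arXiv:2611.13428.

\bibitem{ckmr} M.~Christandl, R.~K\"onig, G.~Mitchison, and R.~Renner,
One-and-a-half quantum de Finetti theorems, Commun. Math. Phys. \textbf{273},
473 (2007).

\bibitem{jwx} F.~G.~Jeronimo, P.~Wu, and H.~Xu, Optimal quantum de Finetti
theorems via argmax rounding, preprint (2026).

\bibitem{kze} C.~Krumnow, Z.~Zimbor\'as, and J.~Eisert, A fermionic de Finetti
theorem, J. Math. Phys. \textbf{58}, 122204 (2017).

\bibitem{bach} V.~Bach, Error bound for the Hartree--Fock energy of atoms and
molecules, Commun. Math. Phys. \textbf{147}, 527 (1992).

\bibitem{christiansen} M.~R.~Christiansen, Hilbert--Schmidt estimates for
fermionic 2-body operators, Commun. Math. Phys. \textbf{405}, 18 (2024).

\bibitem{latala} R.~Lata{\l}a, Estimates of moments and tails of Gaussian
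chaoses, Ann. Probab. \textbf{34}, 2315 (2006).

\bibitem{mazziotti} D.~A.~Mazziotti, Approximate solution for electron
correlation through the use of Schwinger probes, Chem. Phys. Lett.
\textbf{289}, 419 (1998).

\bibitem{vw} S.~Vempala and G.~Wang, A spectral algorithm for learning mixture
models, J. Comput. Syst. Sci. \textbf{68}, 841 (2004).

\bibitem{ackk} E.~R.~Anschuetz, C.-F.~Chen, B.~T.~Kiani, and R.~King, Strongly
interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.

\bibitem{mco} D.~McNulty, S.~Calegari, and M.~Oszmaniec, Optimal fermionic
joint measurements for estimating non-commuting Majorana observables,
arXiv:2402.19349.

\bibitem{ho} M.~B.~Hastings and R.~O'Donnell, Optimizing strongly interacting
fermionic Hamiltonians, in \emph{Proceedings of STOC} (2022), arXiv:2110.10701.

\bibitem{nesbet} R.~K.~Nesbet, Brueckner's theory and the method of
superposition of configurations, Phys. Rev. \textbf{109}, 1632 (1958).

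\bibitem{wan} K.~Wan, W.~J.~Huggins, J.~Lee, and R.~Babbush, Matchgate shadows
for fermionic quantum simulation, Commun. Math. Phys. \textbf{404}, 629 (2023).

\bibitem{ogorman} B.~O'Gorman, Fermionic tomography and learning,
arXiv:2207.14787.

\bibitem{west} M.~West, S.~Y.~Chang, L.~Coffman, M.~Larocca, and M.~Cerezo,
Practical fermionic shadows enabled by improved sample-complexity bounds,
arXiv:2609.40173.

\bibitem{lm} G.~Lugosi and S.~Mendelson, Near-optimal mean estimators with
respect to general norms, Probab. Theory Relat. Fields \textbf{175}, 957
(2019).

\bibitem{depersin} J.~Depersin, Robust subgaussian estimation with
VC-dimension, arXiv:2004.11734.

\bibitem{gj} H.~E.~Warren, Lower bounds for approximation by nonlinear
manifolds, Trans. Am. Math. Soc. \textbf{133}, 167 (1968); P.~W.~Goldberg and
M.~R.~Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes
parameterized by real numbers, Mach. Learn. \textbf{18}, 131 (1995).

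\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic
Theory of Pattern Recognition} (Springer, 1996).

\bibitem{tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random
matrices, Found. Comput. Math. \textbf{12}, 389 (2012).

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}
(Cambridge University Press, 2018).

\end{thebibliography}

\end{document}
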